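# Projection Paths: The Worst-Case Price of Selecting Variables With a Convex Penalty

Claude

*Autonomous unpublished manuscript*

We ask whether the weakness of the LASSO as a variable selector comes from the $\ell_1$ norm or from convexity itself. In the Gaussian linear model we study least squares with an arbitrary convex penalty, which may be nonseparable and may depend on the design, but not on the response. Suppose that $p\ge 2n$, and that each standardized column lies at distance at least $\kappa$ from the span of any $3k-1$ others. Suppose also that, for every $k$-sparse signal whose nonzero coefficients exceed a given level, the penalty avoids false selections with probability at least $3/4$. We prove that its worst-case prediction risk over these signals is at least $\sigma^2\exp\{\kappa^3k/(6\sqrt n)\}/25$. On the same designs, once the level is large enough, the global MC+ minimizer recovers the model with high probability and has risk close to $k\sigma^2$. The bound comes from a geometric characterization. Up to a factor of order $\sqrt{k\log p}$, the smallest worst-case root mean squared error of a convex selector is $\sigma$ times the greatest length of a path of successive projections onto $k$-variable models. We also give versions for bounded signals and for norm penalties with data-driven tuning.

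KEY WORDS: Convex regularization; False selections; LASSO; MC+; Nonconvex penalties; Variable selection.

## 1. INTRODUCTION

We observe

$$y=X\beta+\sigma z,\qquad z\sim N(0,I_n), \tag{1}$$

where $X=[x_1,\dots,x_p]$ is fixed, its columns have unit Euclidean norm, and $\beta$ has at most $k$ nonzero entries, with $1\le k\le p$. A penalized least-squares estimate is a measurable choice of

$$\hat\beta\in\arg\min_{\beta'}\ \tfrac12\|y-X\beta'\|^2+R(\beta'). \tag{2}$$

One hopes that a single such fit will both predict well and exclude the irrelevant variables.

For the LASSO (Tibshirani 1996) the two aims can conflict. Shrinking the relevant coefficients leaves signal in the residual, and correlated irrelevant variables enter to absorb it. Mazumder, Friedman, and Hastie (2011) give this as the motivation for their *SparseNet* algorithm, which works with nonconvex penalties such as the MC+ penalty of Zhang (2010).

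That motivation concerns one convex penalty. It leaves open whether another could remove the conflict, perhaps one that couples the coordinates and is built from the correlations in $X$. We show that in high dimensions none can do so uniformly over strong sparse signals.

Throughout, a *convex penalty* is a proper convex function $R:\mathbb R^p\to(-\infty,\infty]$ for which (2) has a solution for every $y$. For $b>0$, let

$$\mathcal B(k,b)=\{\beta:\ \|\beta\|_0\le k,\ \ |\beta_j|\ge b\text{ whenever }\beta_j\ne0\}.$$

The penalty may depend on $X$, $\sigma$, $k$ and $b$. We call it *$\alpha$-selective* if

$$\Pr{}_\beta(\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta)\ge1-\alpha\qquad\text{for all }\beta\in\mathcal B(k,b). \tag{3}$$

This is weaker than exact recovery, since variables may be missed. The *bias* at $\beta$ is $\|E X\hat\beta-X\beta\|$. The *risk* is $E\|X\hat\beta-X\beta\|^2$, which is at least the squared bias.

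We use the following condition on the design.

**Condition C.** Each column of $X$ lies at distance at least $\kappa>0$ from the span of any $3k-1$ or fewer other columns.

It holds if every submatrix of at most $3k$ columns has smallest singular value at least $\kappa$.

We establish the following.

1. Under Condition C, one geometric quantity $L_k(X)$ determines the best worst-case root risk of a $1/4$-selective convex penalty, up to a factor of order $\sqrt{k\log p}$ (Theorem 1).
2. For *every* design with $p\ge2n$ satisfying Condition C, this quantity is at least exponential in $\kappa^3k/\sqrt n$ (Theorem 2).
3. For norm penalties on these designs, the obstruction applies to the whole regularization path, so no rule for choosing the tuning parameter avoids it (Theorem 3).
4. For fixed $\kappa$ and $k\ge n^{1/2+\varepsilon}$, bias of any polynomial order already appears on signals of polynomial size (Corollary 1).
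5. On certain nearly orthogonal designs, every convex penalty with bias polynomial in $k$ makes at least of order $k/\log k$ false selections, on average, at some signal (Corollary 2).

All these lower bounds are worst-case statements, and the signals that witness them are large relative to the noise. They concern the single fit (2), and do not cover procedures that threshold, reweight or refit it.

Section 2 introduces projection paths and gives the characterization. Section 3 treats designs with $p\ge2n$, and Section 4 treats bounded signals. Section 5 makes the comparison with MC+, and Section 6 discusses earlier work. The longer proofs are in the Appendix. In all proofs we rescale so that $\sigma=1$.

## 2. CONVEX PENALTIES AND PROJECTION PATHS

Let $V_S$ be the span of the columns indexed by $S$, with $V_\emptyset=\{0\}$. Let $\Pi_S$ be the orthogonal projection onto $V_S$, and put $\Pi_S^\perp=I-\Pi_S$. For $i\notin S$ and $|S|\le k$, write

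$$u_{i|S}=\Pi_S^\perp x_i/\|\Pi_S^\perp x_i\|.$$

### 2.1 What Selection Forces on the Criterion

For a convex penalty the fit $F(y)=X\hat\beta$ is unique. The minimal value $H(y)$ of (2) is a differentiable convex function with gradient $y-F(y)$, and both $F$ and $\nabla H$ are 1-Lipschitz (Moreau 1965). Define

$$\Psi(\mu)=E\,H(\mu+z),\qquad\text{so that}\qquad\nabla\Psi(\mu)=\mu-E\,F(\mu+z). \tag{4}$$

Then $\Psi$ is convex, $\nabla\Psi$ is 1-Lipschitz, and $\|\nabla\Psi(X\beta)\|$ is the bias at $\beta$.

The next lemma says that if the fit usually stays inside a model, then $\Psi$ rises linearly in every direction orthogonal to that model. Here $Z$ is standard normal with distribution function $\Phi$.

**Lemma 1.** Let $\sigma=1$, $w\ne0$ and $\mu\perp w$. Suppose that $\|\nabla\Psi(\mu)\|\le B$ and $\Pr\{F(\mu+z)\perp w\}\ge\Phi(q)$. Then for all $\tau>0$ and $h\in\mathbb R^n$,

$$\Psi(\mu+w+h)-\Psi(\mu)\ \ge\ q_\tau\|w\|-(B+\tau)(\|h\|+2\tau), \tag{5}$$

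where $q_\tau=q-E(Z+q-\tau)_+$.

*Proof.* Put $u=w/\|w\|$ and $\mu'=\mu+\tau u$, and let $G$ be the closed set $\{y:F(y)\perp u\}$. The Neyman–Pearson lemma gives $\Pr(\mu'+z\in G)\ge\Phi(q-\tau)$.

The Gaussian isoperimetric inequality (Borell 1975) states that the closed $t$-neighborhood of a set of measure at least $\Phi(a)$ has measure at least $\Phi(a+t)$. Since $F$ is 1-Lipschitz, it follows that

$$E\langle F(\mu'+z),u\rangle\le E\operatorname{dist}(\mu'+z,G)\le E(Z+\tau-q)_+ .$$

By (4), $\langle\nabla\Psi(\mu'),u\rangle\ge\tau-E(Z+\tau-q)_+=q_\tau$. We also have $\|\nabla\Psi(\mu')\|\le B+\tau$ and $\Psi(\mu')\ge\Psi(\mu)-B\tau$. Substituting these three bounds into

$$\Psi(\mu+w+h)\ge\Psi(\mu')+\langle\nabla\Psi(\mu'),\,w+h-\tau u\rangle$$

gives (5). ∎

Note that $q_\tau\to q$ as $\tau\to\infty$. For $\tau=q=\Phi^{-1}(3/4)\approx0.674$ we have $q_\tau=q-(2\pi)^{-1/2}>1/4$.

### 2.2 The Characterization

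A *$k$-path* is a finite sequence

$$v_0,\qquad v_t=\Pi_{S_t}v_{t-1},\qquad |S_t|\le k,\quad t=1,\dots,N.$$

Its steps are $w_t=v_{t-1}-v_t$, so $w_t\perp V_{S_t}$. Its *length* is $\sum_t\|w_t\|$. Steps equal to zero may be discarded, and any path can be continued to $0$ by projecting onto $V_\emptyset$.

Let $\Lambda(v)$ be the supremum of the lengths of $k$-paths starting at $v$, and define

$$L_k(X)=\sup\{\Lambda(v):\ \|v\|=1,\ v\in V_S,\ |S|\le k\}.$$

Starting from a unit vector, the squared step lengths sum to at most one. The lengths themselves can have a much larger sum.

**Theorem 1.** Assume Condition C, and let $0<\alpha\le1/4$ and $b>0$.

(a) Every $\alpha$-selective convex penalty satisfies

$$\sup_{\beta\in\mathcal B(k,b)}\|EX\hat\beta-X\beta\|\ \ge\ \sigma\,\Phi^{-1}(1-\alpha)\,L_k(X).$$

(b) Put $\omega=\sqrt k+[2\log\{\binom pk/\alpha\}]^{1/2}$. There is a norm $R$ such that, for every $k$-sparse $\beta$, the probability of a false selection is at most $\alpha$ and

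$$\{E\|X\hat\beta-X\beta\|^2\}^{1/2}\ \le\ 4\sigma\,\omega\,L_k(X).$$

*Proof of (a).* Let $B$ be the supremum, which we may assume finite, and let $q=\Phi^{-1}(1-\alpha)$. Take a path of length $\ell$ from a unit vector $v_0\in V_{S_0}$, $|S_0|\le k$, to $v_N=0$.

For large $A$, every point $Av_t$ is the mean of a signal in $\mathcal B(k,b)$ supported in $S_t$. For $t\ge1$, a fit with no false selection at that signal is orthogonal to $w_t$. Apply Lemma 1 with $\mu=Av_t$, $w=Aw_t$ and $h=0$, and sum over $t$:

$$q_\tau A\ell-2\tau N(B+\tau)\le\Psi(Av_0)-\Psi(0)\le\langle\nabla\Psi(Av_0),Av_0\rangle\le AB.$$

Divide by $A$, let $A\to\infty$, and then let $\tau\to\infty$. This gives $B\ge q\ell$. ∎

Part (b) is proved in Appendix A.1, with a penalty built from $\Lambda$. The next result, proved in Appendix A.2, shows that $L_k(X)$ is finite.

**Proposition 1.** Under Condition C, $1\le L_k(X)\le(9/\kappa)^k$.

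### 2.3 Two Examples

*Two variables.* Let $k=1$, and let two columns meet at an acute angle $\varphi$. Projecting back and forth gives lengths approaching $\sin\varphi/(1-\cos\varphi)$. Thus no selective convex penalty avoids a bias of order $\sigma/\varphi$.

*Equal correlations.* Let $p>k$, and let all pairs of columns have inner product $\rho\in(0,1)$. For $|S|=t$, let $\ell_t$ be the supremum of the lengths of paths from $u_{i|S}$ to $0$ that use only sets containing $S$. It is finite by Proposition 1, and by symmetry it depends only on $t$. Also $\ell_k=1$.

The partial correlation given $t$ variables is $c_t=\rho/(1+t\rho)$, so

$$u_{i|S}=c_t\,u_{j|S}+(1-c_t^2)^{1/2}\,u_{i|S\cup\{j\}}.$$

Remove the second term using sets containing $S\cup\{j\}$, which leave the first term fixed. Then remove the first term. This gives $\ell_t\ge(1-c_t^2)^{1/2}\ell_{t+1}+c_t\ell_t$, and hence

$$L_k(X)^2\ge\prod_{t=0}^{k-1}\frac{1+c_t}{1-c_t}=\frac{(1+k\rho)\{1+(k-1)\rho\}}{1-\rho}\ge k^2\rho^2 .$$

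So the worst-case risk of a selective convex penalty is at least quadratic in $k$, even in this simple design.

## 3. DESIGNS WITH MORE VARIABLES THAN OBSERVATIONS

In this section we assume Condition C and $p\ge2n$, and put

$$\theta=\frac{\kappa^3}{4\sqrt n}.$$

### 3.1 An Exponential Lower Bound

Among $2n$ unit vectors in $\mathbb R^n$, some pair has absolute correlation at least of order $n^{-1/2}$ (Welch 1974). We need a version of this fact that holds for each member of a fixed set of columns and survives conditioning. Its proof is in Appendix A.3.

**Lemma 2.** There is a nonempty set $W$ of indices with the following property. For all $S\subset W$ with $|S|<k$ and all $i\in W\setminus S$, some $j\in W\setminus(S\cup\{i\})$ satisfies $|\langle x_i,u_{j|S}\rangle|\ge\theta$.

Each of these correlations is small, but a path can compound them.

**Lemma 3.** Let $m\ge2$ and $r\ge0$ be integers. Let $S\subset W$ with $|S|+rm\le k$, and let $i\in W\setminus S$. There is a $k$-path from $u_{i|S}$ to $0$ that uses only sets containing $S$, has length at least $(m\theta)^r$, and has at most $1+m+\dots+m^r\le2m^r$ steps.

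*Proof.* We use induction on $r$. For $r=0$, project onto $V_S$.

For $r\ge1$, put $T_0=S$. Apply Lemma 2 repeatedly to choose $j_1,\dots,j_m$ so that, with

$$T_t=T_{t-1}\cup\{j_t\},\qquad f_t=u_{j_t|T_{t-1}},$$

we have $|\langle x_i,f_t\rangle|\ge\theta$. The $f_t$ are orthonormal and orthogonal to $V_S$. Projecting $u_{i|S}$ onto $V_{T_m}$ therefore gives $\sum_ta_tf_t$, where

$$|a_t|=|\langle x_i,f_t\rangle|/\|\Pi_S^\perp x_i\|\ge\theta.$$

Now remove the terms in the order $t=m,\dots,1$. For term $t$, use the projections supplied by the induction hypothesis for $(T_{t-1},j_t)$. They fix $\sum_{s<t}a_sf_s\in V_{T_{t-1}}$. By linearity they carry $a_tf_t$ to $0$ along a path of length at least $\theta(m\theta)^{r-1}$. Summing the lengths and the numbers of steps completes the induction. ∎

**Theorem 2.** If $p\ge2n$ and Condition C holds, then

$$L_k(X)\ge\exp\{\kappa^3k/(12\sqrt n)-1\}.$$

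Consequently, for every $b>0$, every $1/4$-selective convex penalty satisfies

$$\sup_{\beta\in\mathcal B(k,b)}\|EX\hat\beta-X\beta\|\ \ge\ \frac\sigma5\exp\left(\frac{\kappa^3k}{12\sqrt n}\right). \tag{6}$$

*Proof.* In Lemma 3 take $S=\emptyset$, $m=\lceil e/\theta\rceil$ and $r=\lfloor k/m\rfloor$. Since $\theta\le1/4$, we have $m\le3/\theta$. The length is therefore at least $e^r\ge\exp(k\theta/3-1)$. Apply Theorem 1(a), using $\Phi^{-1}(3/4)/e>1/5$. ∎

*Remark 1.* Normalized independent Gaussian columns satisfy Condition C with $\kappa=1/2$, with high probability, when $k\log(ep/k)$ is at most a small multiple of $n$ (Baraniuk et al. 2008). For $p=2n$ this allows $k$ proportional to $n$. The worst-case risk is then at least $\sigma^2e^{c\sqrt n}$ for large $n$, whereas the fit $y$ itself has risk $n\sigma^2$.

*Remark 2.* The threshold $\sqrt n$ is correct up to a logarithm. For fixed $\kappa$, the bound (6) exceeds every power of $n$ when $k/(\sqrt n\log n)\to\infty$. On the other hand, the standard basis together with a Hadamard basis has $p=2n$ and correlations at most $n^{-1/2}$ in absolute value. For $k\le\sqrt n/3$, the LASSO on this design can be tuned to be selective with risk $O(\sigma^2k\log p)$, by the usual incoherence argument (Tropp 2006).

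### 3.2 Data-Driven Tuning

In practice a penalty is multiplied by a parameter $\lambda$ chosen from the data, and Theorem 2 does not cover that. For norms, even an oracle choice of $\lambda$ fails.

**Theorem 3.** Let $p\ge2n$, assume Condition C, and let $R$ be any norm on $\mathbb R^p$. Put

$$B=\frac{\kappa\exp\{\kappa^3k/(12\sqrt n)\}}{12\log(4\sqrt n/\kappa^3)}-5\sqrt n .$$

For every $b>0$ there is a $\beta\in\mathcal B(k,b)$ for which the following event has probability greater than $1/4$: for every $\lambda>0$, every solution of (2) with penalty $\lambda R$ either makes a false selection or has $\|X\hat\beta-X\beta\|>\sigma B$.

The proof is in Appendix A.4.

## 4. BOUNDED SIGNALS AND THE NUMBER OF FALSE SELECTIONS

So far the signal has been unbounded, and one false selection has counted as failure. The next theorem addresses both points. It is proved in Appendix A.5.

**Theorem 4.** Suppose a design $X_0$ has a $k$-path of length $\ell$, with $N$ steps, from one of its columns to $0$. Let $X$ be block diagonal with $M\ge1$ copies of $X_0$.

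For every convex penalty and every $b>0$, there is a signal $\beta$ whose blocks $\beta^{(a)}$ lie in $\mathcal B(k,b)$ and satisfy $\|X_0\beta^{(a)}\|\le3N(kb+\sigma)$, and at which at least one of the following holds:

(a) the bias is at least $\sigma(\ell-4)/8$;

(b) each block contains a false selection with probability greater than $1/4$, so the expected number of false selections exceeds $M/4$.

The penalty need not be separable across blocks. Taking $M=1$ and the path of Lemma 3 gives the first consequence.

**Corollary 1.** Let $p\ge2n$ and assume Condition C. Let $r\ge1$ be an integer with $m=\lfloor k/r\rfloor\ge2$. For every convex penalty and every $b>0$, there is a $\beta\in\mathcal B(k,b)$ with $\|X\beta\|\le6m^r(kb+\sigma)$ at which either the probability of a false selection exceeds $1/4$, or the bias is at least

$$\frac\sigma8\left\{\left(\frac{\kappa^3m}{4\sqrt n}\right)^r-4\right\}.$$

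Fix $\kappa$ and $r$, and let $k\ge n^{1/2+\varepsilon}$. The bias bound is then at least of order $\sigma n^{\varepsilon r}$. The ratio $\|X\beta\|/\sigma$ is polynomial in $n$ whenever $b/\sigma$ is.

The second consequence shows that good conditioning is no protection.

**Corollary 2.** Fix $\rho\in(0,1/2]$ and $a\ge1$. There is a constant $c>0$ with the following property. For arbitrarily large $K$ there is a square design, with all singular values in $[1-\rho,(1-\rho)^{-1}]$, on which the following holds for every $b>0$. Any convex penalty with bias at most $\sigma K^a$ throughout $\mathcal B(K,b)$ makes at least $cK/\log K$ false selections, on average, at some signal in $\mathcal B(K,b)$.

*Proof.* Let $m=\lceil4/\rho^2\rceil$. Index an orthonormal basis $(e_i)$ by the nodes of the complete $m$-ary tree of depth $d$. Set $x_i=e_i$ at the leaves, and elsewhere set

$$x_i=(1-\rho^2)^{1/2}e_i+\frac{\rho}{\sqrt m}\sum_{j\text{ child of }i}x_j .$$

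Columns in disjoint subtrees are orthogonal, so every column has unit norm.

In matrix form $X_0=D(I-\rho J)^{-1}$. Here $D$ is diagonal with entries in $[(1-\rho^2)^{1/2},1]$, and $J_{ji}=m^{-1/2}$ if $j$ is a child of $i$ and is zero otherwise. Since $\|J\|\le1$, the singular values lie in the stated interval.

Start at the root column and project onto the span of its children. This gives $m$ orthogonal terms, each of norm $\rho/\sqrt m$. Remove them one at a time by the same procedure, keeping the terms not yet removed in every set used. The sets have at most $md$ elements, and the length is at least $(\rho\sqrt m)^d\ge2^d$.

Apply Theorem 4 with $d=\lceil(a+1)\log_2M\rceil$, and put $K=Mmd$. For large $M$ we have $(2^d-4)/8>K^a$, which excludes alternative (a). Finally, $M/4=K/(4md)\ge cK/\log K$. ∎

The tree has $L_{md}(X_0)\ge2^d$, so the exponential dependence on $k$ in Proposition 1 cannot be removed.

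## 5. COMPARISON WITH THE MC+ PENALTY

The MC+ penalty is

$$P(\beta)=\sum_j\lambda\int_0^{|\beta_j|}\left(1-\frac{t}{\gamma\lambda}\right)_+dt,\qquad\gamma>1 .$$

Its oracle property is well known under various conditions (Zhang 2010; Zhang and Zhang 2012). We record a version that needs only Condition C, so that the comparison uses the same designs and signals. The proof is in Appendix A.6.

**Proposition 2.** Assume Condition C. Let $\gamma>1$,

$$\lambda=4\sigma\left[1+\{2\log(4n^2p^3)\}^{1/2}\right],\qquad b\ge6k\gamma\lambda/\kappa.$$

For each $\beta\in\mathcal B(k,b)$, with probability at least $1-(np)^{-2}$, every global minimizer of (2) with penalty $P$ has the true support and equals least squares on that support. The risk is at most $\sigma^2(k+C\gamma)$, where $C$ is an absolute constant.

Theorem 2 holds for every $b$, and in particular for this one. So the lower bounds come from convexity of the penalty and not from the statistical difficulty of the problem.

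Proposition 2 concerns global minimizers, which coordinate descent need not find in general. On the designs of Corollary 2 it does find them when $\gamma>(1-\rho)^{-2}$. In that case $\frac12\|y-X\beta\|^2-\|\beta\|^2/(2\gamma)$ is a strictly convex quadratic, and $P(\beta)+\|\beta\|^2/(2\gamma)$ is separable and convex. Cyclic coordinate descent converges to the minimizer of such a sum from any starting point (Tseng 2001). On those designs, therefore, *SparseNet* attains a guarantee that no convex penalty can attain.

## 6. OTHER WORK ON THE LIMITS OF CONVEX PENALTIES

*Conditions for a given penalty.* The irrepresentable condition is essentially necessary and sufficient for selection by the LASSO (Meinshausen and Bühlmann 2006; Zhao and Yu 2006; Zou 2006). Lee, Sun, and Taylor (2015) and Vaiter, Peyré, and Fadili (2018) extend it to broad classes of convex penalties. Loh and Wainwright (2017) show that suitable nonconvex penalties do not need it. These are the closest results to ours. They examine a specified penalty at a specified signal, whereas Theorem 1 optimizes over all convex penalties.

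*Typical signals.* For a fixed signal and an independent Gaussian design, the LASSO can recover the support from about $2k\log p$ observations (Wainwright 2009). This is consistent with Theorem 2, where the signal may depend on the design. Su, Bogdan, and Candès (2017) quantify false selections along the LASSO path when $k$ is proportional to $p$.

*Lower bounds on estimation error.* Bellec (2018) studies the bias of convex estimators at large signals. Celentano and Montanari (2022) and Tan, Yang, and Rush (2026) bound the error of classes of convex penalties under random designs in proportional asymptotics. Zhang, Wainwright, and Jordan (2017) construct difficult designs for separable penalties, and Kelner et al. (2021) do so for the preconditioned LASSO. Our bound adds a selection requirement, and then applies to every convex penalty on every design with $p\ge2n$ satisfying Condition C.

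*Conflicts shared by all methods.* Yang (2005) and Leeb and Pötscher (2008) show that consistent selection inflates the maximal risk of any estimator. That effect is caused by small coefficients. Ours persists when they are excluded, and MC+ escapes it.

*Tools.* Summability of the steps in products of projections was studied by Güntürk and Thao (2019), and Proposition 1 is a bound of that kind. Defining a norm by a supremum over matrix products goes back to Rota and Strang (1960). The penalty in Appendix A.1 has the latent group form of Jacob, Obozinski, and Vert (2009). Appendix A.6 follows the null-consistency approach of Zhang and Zhang (2012), with Maurey's random rounding.

Two questions remain open. We have not found the true order of $\log L_k(X)$ for the Gaussian designs of Remark 1; for $k\gg\sqrt n$ our bounds place it between $k/\sqrt n$ and $k$. We also do not know whether Theorem 3 extends from norms to all convex penalties.

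## APPENDIX A

### A.1 Proof of Theorem 1(b)

Write $L=L_k(X)$. For a fixed sequence of sets, the length of a path is a seminorm of its starting point. Also $\|v\|\le\Lambda(v)\le(1+L)\|v\|$, and $L$ is finite by Proposition 1. Hence $\Lambda$ is a norm, and it is $L$-Lipschitz on each $V_S$ with $|S|\le k$. Starting a path with $\Pi_S$ shows that

$$\Lambda(v)\ge\|\Pi_S^\perp v\|+\Lambda(\Pi_Sv),\qquad|S|\le k. \tag{A.1}$$

Define the norm

$$R(\beta')=\omega\min\Big\{\sum_{|T|=k}\Lambda(X\beta^T):\ \beta'=\sum_{|T|=k}\beta^T,\ \operatorname{supp}\beta^T\subseteq T\Big\}.$$

By the triangle inequality $R(\beta')\ge\omega\Lambda(X\beta')$, with equality when $\beta'$ is $k$-sparse.

Let $S=\operatorname{supp}\beta$. Let $\zeta_T$ be the norm of the projection of $z$ onto $\Pi_S^\perp V_T$, a space of dimension at most $k$. By Gaussian concentration and a union bound, the event $G=\{\max_T\zeta_T<\omega\}$ has probability at least $1-\alpha$.

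Take a minimizer $\hat\beta$ with an optimal decomposition $(\beta^T)$. Put $v=\Pi_SX\hat\beta$ and $w_T=\Pi_S^\perp X\beta^T$. By (A.1),

$$R(\hat\beta)\ge\omega\Lambda(v)+\omega\sum_T\|w_T\|.$$

Expanding the square gives

$$\tfrac12\|y-X\hat\beta\|^2\ge\tfrac12\|y-v\|^2-\sum_T\zeta_T\|w_T\|.$$

The coefficient vector supported in $S$ with fit $v$ has criterion value $\frac12\|y-v\|^2+\omega\Lambda(v)$. On $G$, optimality of $\hat\beta$ therefore forces every $w_T$ to vanish. The columns in $S\cup T$ are linearly independent, so every $\beta^T$ is supported in $S$. There is thus no false selection on $G$.

On $G$ the fit minimizes $\frac12\|\Pi_Sy-v\|^2+\omega\Lambda(v)$ over $V_S$, so it lies within $\omega L$ of $\Pi_Sy$. Markov's inequality gives $\|\Pi_Sz\|\le2\sqrt k$ with probability at least $3/4$. Hence, with probability at least $1/2$,

$$\|F(y)-X\beta\|\le\omega L+2\sqrt k.$$

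The left side is 1-Lipschitz in $z$. By isoperimetry its root mean square is at most $\omega L+2\sqrt k+1\le4\omega L$. ∎

### A.2 Proof of Proposition 1

The lower bound follows by projecting onto $V_\emptyset$.

For the upper bound, take a set $T$ with $k-d\le|T|\le k$. Consider $k$-paths that start in some $V_S$ with $S\supseteq T$ and $|S|\le k$, and that use only sets containing $T$. Let $\ell_d$ be the least constant such that, for all such $T$, every such path has length at most $\ell_d\|\Pi_T^\perp v_0\|$. Then $\ell_0=0$ and $L_k(X)\le\ell_k$. Put $D=3/\kappa$. We prove by induction that $\ell_d+1\le(3D)^d$.

We may assume that the last set used is $T$. Divide the path into stages as follows. Suppose a stage starts at $v\in V_S$ with $a=\|\Pi_T^\perp v\|>0$. Let $j$ be the smallest integer for which some $U$ satisfies

$$T\subseteq U\subseteq S,\qquad|U\setminus T|=j,\qquad\|\Pi_U^\perp v\|<aD^{-j}.$$

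The choice $U=S$ qualifies and $U=T$ does not, so $1\le j\le d$. Write $\Pi_Uv=\sum_{i\in U}c_ix_i$. For $i\in U\setminus T$, minimality of $j$ gives

$$aD^{1-j}\le\|\Pi^\perp_{U\setminus\{i\}}v\|\le aD^{-j}+|c_i|,$$

and hence $\kappa|c_i|\ge2aD^{-j}$.

The stage ends with the first projection whose set $S'$ omits some $i\in U\setminus T$. Before that step the path has length at most $\ell_{d-j}\,aD^{-j}$, and it stays within $aD^{-j}$ of $\Pi_Uv$. By Condition C, $\Pi_Uv$ is at distance at least $\kappa|c_i|$ from $V_{S'}$. The final step of the stage therefore has length $s\ge aD^{-j}$.

Let $a'$ be the distance to $V_T$ after the stage. Then $a'^2\le a^2-s^2$, so

$$a-a'\ge s^2/(2a)\ge sD^{-j}/2.$$

By the induction hypothesis, the length of the stage is at most

$$(\ell_{d-j}+1)s\le2D^j(3D)^{d-j}(a-a')\le\tfrac23(3D)^d(a-a').$$

Summing over stages gives $\ell_d\le\frac23(3D)^d\le(3D)^d-1$. ∎

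### A.3 Proof of Lemma 2

Put $s=\kappa^2/4$, and define $\varepsilon$ by $1-\varepsilon=(1+s^{-2})^{-1/2}$. Then $(1-\varepsilon)/\varepsilon\ge s$. For a set $W$ of indices, let

$$\Gamma_W=2s^2I+\sum_{j\in W}x_jx_j^\top .$$

Begin with any $2n$ indices. The arithmetic-geometric mean inequality gives

$$\det\{\Gamma_W/(2s^2)\}\le(1+s^{-2})^n=(1-\varepsilon)^{-2n}.$$

As long as some $i\in W$ has $x_i^\top\Gamma_W^{-1}x_i>\varepsilon$, delete it. Each deletion multiplies the determinant by $1-x_i^\top\Gamma_W^{-1}x_i<1-\varepsilon$. For the empty set the determinant equals one, so not all $2n$ indices can be deleted. We end with a nonempty $W$ in which $x_i^\top\Gamma_W^{-1}x_i\le\varepsilon$ for every $i$.

Given $S$ and $i$, let $v=\Pi_S^\perp x_i$, so that $\|v\|\ge\kappa$. By the Cauchy–Schwarz inequality,

$$\|v\|^4=\langle v,x_i\rangle^2\le\varepsilon\,v^\top\Gamma_Wv=\varepsilon\Big\{2s^2\|v\|^2+\|v\|^4+\sum_{j\in W\setminus(S\cup\{i\})}\langle v,x_j\rangle^2\Big\}.$$

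The last sum is therefore at least $\|v\|^2(s\kappa^2-2s^2)=2s^2\|v\|^2$. It has fewer than $2n$ terms, so some $j$ satisfies $|\langle v,x_j\rangle|\ge s\kappa/\sqrt n=\theta$. For this $j$,

$$|\langle x_i,u_{j|S}\rangle|=|\langle v,x_j\rangle|/\|\Pi_S^\perp x_j\|\ge\theta. \qquad∎$$

### A.4 Proof of Theorem 3

We may assume $B\ge0$. Put $B'=B+5\sqrt n$, and define a norm on the column space of $X$ by $f(v)=\min\{R(\beta):X\beta=v\}$.

Suppose the conclusion fails. Then at each signal in $\mathcal B(k,b)$, with probability at least $3/4$, some $\lambda>0$ gives a solution with no false selection and error at most $B$. We first show that

$$f(v+w)\ge f(v)\left(1+\frac{\|w\|}{2B'\|v\|}\right) \tag{A.2}$$

whenever $0\ne v\in V_S$, $|S|\le k$, and $w\perp V_S$ is a nonzero vector in the column space.

For large $A$, the vector $Av$ is the mean of a signal in $\mathcal B(k,b)$. The event $\langle z,w\rangle\ge\|w\|/2$ has probability greater than $0.3$, and the event $\|z\|\le5\sqrt n$ has probability at least $0.96$. These two events and the event of probability $3/4$ above therefore have a common point.

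At that point let $\hat\mu\in V_S$ be the fit, and let $\xi=y-\hat\mu$. Then

$$\|\hat\mu-Av\|\le B,\qquad\|\xi\|\le B',\qquad\langle\xi,w\rangle\ge\|w\|/2 .$$

The optimality conditions give $\langle\xi,x\rangle\le\lambda f(x)$ on the column space, with equality at $\hat\mu$. Hence

$$\lambda f\{A(v+w)\}\ge\lambda f(\hat\mu)+A\|w\|/2-BB',\qquad\lambda f(\hat\mu)\le B'\|\hat\mu\| .$$

For large $A$, eliminating $\lambda$ yields

$$f\{A(v+w)\}\ge f(\hat\mu)\left(1+\frac{A\|w\|/2-BB'}{B'\|\hat\mu\|}\right).$$

Divide by $A$ and let $A\to\infty$. Since $\hat\mu/A\to v$, this proves (A.2).

Choose $i\in W$ to minimize $f(x_i)$. Lemma 2 with $S=\emptyset$ gives $j\in W$ such that

$$x_i=c\,x_j+c'u_{i|\{j\}},\qquad|c|\ge\theta,\quad c'\ge\kappa.$$

Apply Lemma 3 with $S=\{j\}$, $m=\lceil e/\theta\rceil$ and $r=\lfloor(k-1)/m\rfloor$. Its projections fix $x_j$, so they give a path from $x_i$ to $c\,x_j$ of length

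$$\ell\ge\kappa\exp\{(k-1)\theta/3-1\}>\tfrac13\kappa\,e^{k\theta/3}.$$

Every point of this path is nonzero and has norm at most one. Apply (A.2) at each step, and use $\log(1+t)\ge t/2$ on $[0,1]$:

$$f(x_i)\ge\theta f(x_j)\exp\{\ell/(4B')\}.$$

Since $f(x_j)\ge f(x_i)>0$, we obtain

$$B'\ge\frac{\ell}{4\log(1/\theta)}>\frac{\kappa\,e^{k\theta/3}}{12\log(1/\theta)}=B',$$

which is a contradiction. ∎

### A.5 Proof of Theorem 4

Let the path be $v_0,\dots,v_N=0$, with zero steps discarded. Put $D=kb$ and $A=N(2D+3)$.

Expand $Av_t$ in the columns indexed by $S_t$, and delete the coefficients of magnitude below $b$. Call the result $v_t'$, and put $v_0'=Av_0$. Then $v_N'=0$, and

$$\|v_t'-Av_t\|\le D,\qquad\|v_t'\|\le A+D\le3N(D+1).$$

For $\mathbf t\in\{0,\dots,N\}^M$, let $\mu(\mathbf t)$ have $v'_{t_a}$ in block $a$. Each $\mu(\mathbf t)$ is the mean of a signal of the required form. Let $B$ be the largest bias among these signals.

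Suppose that (a) fails at all of them, so that $B<(\ell-4)/8$. Put $\eta=(B+1)(2D+3)$, and choose $\mathbf t$ to maximize

$$\Theta(\mathbf t)=\Psi\{\mu(\mathbf t)\}+\sum_{a=1}^M\sum_{s=1}^{t_a}\left(\tfrac14A\|w_s\|-\eta\right).$$

We show that (b) holds at this signal. Fix a block $a$.

If $t_a=0$, change it to $N$. By convexity, $\Psi$ falls by at most $AB$. The double sum rises by $A\ell/4-A(B+1)$. So $\Theta$ rises by at least $A(\ell/4-2B-1)>0$, which is impossible. Hence $t_a\ge1$.

Now suppose that block $a$ is free of false selections with probability at least $3/4$. Let $w$ equal $Aw_{t_a}$ in block $a$ and zero elsewhere. Then $\mu(\mathbf t)\perp w$, and the fit is orthogonal to $w$ with probability at least $3/4$.

Decreasing $t_a$ by one adds $w+h$ to the mean, where $\|h\|\le2D$. By Lemma 1 with $\tau=q=\Phi^{-1}(3/4)$, the change in $\Psi$ is at least

$$\tfrac14\|w\|-(B+1)(2D+2)>\tfrac14\|w\|-\eta .$$

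The double sum changes by $-(\frac14\|w\|-\eta)$. So $\Theta$ rises, again contradicting maximality. ∎

### A.6 Proof of Proposition 2

The criterion is bounded below and is quadratic on each of finitely many polyhedra, so it attains its minimum. Put $\delta=(2np)^{-2}$ and $\nu=1+\{2\log(p/\delta)\}^{1/2}$, so that $\lambda=4\nu$. Let $S=\operatorname{supp}\beta$, let $\beta^o$ be least squares on $S$, and let $\tilde X=\Pi_S^\perp X_{S^c}$.

Consider the event on which both of the following hold:

(i) for every nonempty $T\subseteq S^c$, the projection of $z$ onto the span of $\tilde X_T$ has norm at most $\nu|T|^{1/2}$;

(ii) $|\beta_i^o-\beta_i|\le\nu/\kappa$ for every $i\in S$.

Statement (i) fails with probability at most $\sum_{t\ge1}p^te^{-t(\nu-1)^2/2}\le2\delta$. Each $\beta_i^o$ has standard deviation at most $1/\kappa$, so (ii) fails with probability at most $\delta$. We work on this event, which has probability at least $1-3\delta$.

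Given a vector $g$ indexed by $S^c$, form $g'$ by rounding each entry with $|g_j|<2\nu$ to $0$ or $2\nu\operatorname{sgn}(g_j)$, independently and without bias. By (i),

$$\langle z,\tilde Xg'\rangle\le\tfrac14\|\tilde Xg'\|^2+\nu^2\|g'\|_0.$$

Each rounded entry has variance at most $2\nu|g_j|$. Averaging over the rounding gives

$$\langle z,\tilde Xg\rangle\le\tfrac14\|\tilde Xg\|^2+\sum_j\min(\nu|g_j|,2\nu^2)\le\tfrac14\|\tilde Xg\|^2+\tfrac12P(g).$$

Let $\hat\beta$ be a global minimizer, and put $\Delta=\hat\beta-\beta^o$ and $g=\hat\beta_{S^c}$. Compare the criterion at $\hat\beta$ and $\beta^o$, using $y-X\beta^o=\Pi_S^\perp z$ and $\|\tilde Xg\|\le\|X\Delta\|$. This gives

$$\tfrac14\|X\Delta\|^2+\tfrac12P(g)\le P(\beta^o)-P(\hat\beta_S)\le\tfrac12k\gamma\lambda^2. \tag{A.3}$$

Hence $\|X\Delta\|\le2k\gamma\lambda$. At most $2k$ entries of $g$ have magnitude $\gamma\lambda$ or more, and the remaining entries have $\ell_1$ norm at most $2k\gamma\lambda$. Condition C now gives $\kappa|\Delta_i|\le4k\gamma\lambda$ for $i\in S$.

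By (ii) and the assumption on $b$, it follows that $|\hat\beta_i|\ge\gamma\lambda$ for all $i\in S$. Therefore $P(\hat\beta_S)\ge P(\beta^o)$, and (A.3) forces $g=0$ and $X\Delta=0$. Thus $\hat\beta=\beta^o$, with support $S$.

On this event the squared error is $\|\Pi_Sz\|^2$, which contributes at most $k$ to the risk. Off the event, comparing the criterion at $\hat\beta$ and $\beta$ bounds the squared error by $4\|z\|^2+2k\gamma\lambda^2$. By the Cauchy–Schwarz inequality, the contribution to the risk is at most $12n\sqrt\delta+6\delta k\gamma\lambda^2\le C\gamma$. ∎
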